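\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\algname}[1]{{\sf #1}}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\title{The price of computing a UCB index by SGD\\ is statistical curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An upper confidence bound can be built from the iterate of a stochastic gradient method, so that one number summarizes each arm. We ask how many pulls this costs beyond the Lai--Robbins bound, for a known smooth, symmetric, heavy-tailed noise density. As the gap $\Delta$ of an arm tends to zero, the answer is $\frac12\gamma^2\log T$, where $\gamma$ is Efron's statistical curvature of the noise. For Cauchy noise this is $\frac54\log T$. More generally, an $m$-dimensional iterate costs $(c_m+o(1))\Delta^{2m-2}\log T$ extra pulls, with an explicit $c_m>0$. The lower bound allows the step sizes, the clipping rule and the confidence radius to vary with the step and the horizon. It is attained by running $m$ scalar SGD sequences and keeping the largest. We also show that an $m$-dimensional method can meet the Lai--Robbins bound exactly at any $m$ prescribed small gaps, and never at $m+1$.
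\end{abstract}

\section{Introduction}

We study a stochastic bandit with $K\ge2$ arms and horizon $T$. A pull of arm $i$ returns $\mu_i+\xi$. The center $\mu_i\in[-D,D]$ is unknown, and $\xi$ is drawn afresh from a symmetric density $\rho$, which need not have a mean. Write $\Delta_i=\max_j\mu_j-\mu_i$, and let $n_i(T)$ count the pulls of arm $i$. The regret is
\[
R_T=\sum_{i=1}^K\Delta_i\,\EE[n_i(T)].
\]
A policy is \emph{consistent} if $R_T\le T^{o(1)}$ on every instance. Let $d(\Delta)$ be the Kullback--Leibler divergence between $\rho$ and its shift by $\Delta$. For the densities considered here, the Lai--Robbins bound~\cite{lr} says that a consistent policy pulls a suboptimal arm at least $(1-o(1))\log T/d(\Delta_i)$ times in expectation.

Dorn, Katrutsa, Latypov and Pudovikov~\cite{dorn} proposed a cheap way to play this game:
\begin{itemize}
\item keep one iterate of a stochastic optimization method per arm;
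\item add to it a deterministic radius taken from the convergence guarantee of the method;
\item pull the arm with the largest sum, and make one step of its method.
\end{itemize}
With clipped SGD as the method, they give a regret bound of order $\sum_i\log^3T/\Delta_i$.

This design discards every reward after one gradient step. For Gaussian noise nothing needs to be lost, because the sample mean is both an SGD iterate and a sufficient statistic. For Cauchy noise there is no such statistic. This suggests the question of the present paper: \emph{if the step sizes, the clipping rule and the radius are chosen as well as possible, how many pulls does it cost to compute the index by SGD?}

\subsection{Related works}

Bandits with heavy tails were studied under moment conditions in~\cite{bubeck}. For symmetric noise, the algorithm of~\cite{dorn} builds on the gradient estimators of~\cite{puchkin}. The same setting has been treated by mirror descent with median clipping~\cite{kornilov} and by resampled medians of means~\cite{tamas}. These methods need less knowledge of the noise than ours, and their guarantees concern the order of the regret.

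The Lai--Robbins constant is attained by likelihood-based indices. In one-parameter exponential families a running mean is enough to compute them~\cite{cappe}. The optimal indices for heavy-tailed and more general classes~\cite{agrawal,panda} are computed from the whole empirical distribution. Exact finite-dimensional sufficient statistics exist only for very special location families~\cite{dynkin}. That fact does not decide our question, since an index need not be sufficient.

SGD on the log-likelihood has the optimal asymptotic variance~\cite{sakrison,fabian}, and large deviations of Robbins--Monro iterates were studied already in~\cite{woodroofe}. The ideas closest to ours come from second-order efficiency. Fisher~\cite{fisher} computed the information lost by keeping only the maximum likelihood estimate, and proposed to recover it from higher derivatives of the log-likelihood. Efron~\cite{efron} identified the loss as $\gamma^2$ observations, where $\gamma$ is the curvature of the model; see~\cite{amari} for the higher-order theory. Large-deviation versions for location estimators are due to Sievers~\cite{sievers} and Fu~\cite{fu}.

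Those results assess a statistic at one sample size. A bandit policy may retune its recursion at every step, and by doing so it can remove the loss entirely at any one small gap. Our lower bound shows that the loss returns because a single trajectory has to serve all gaps. We know of no earlier result of this kind.

\subsection{Contributions}

The noise law is known to the agent and satisfies the following condition.

\begin{assumption}\label{as}
We have $\rho=e^{-V}$, where $V$ is even and smooth, $V'>0$ on $(0,\infty)$, and each derivative $V^{(j)}$, $j\ge1$, is bounded.
\end{assumption}

Examples are the Cauchy law, the logistic law, and Student laws with any positive number of degrees of freedom. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho)$, and let $I=\|V'\|^2$ be the Fisher information. Put
\[
\ell_\Delta(y)=V(y-\Delta)-V(y),\qquad
f_j=\frac{(-1)^j}{j!}\bigl(V^{(j)}-\EE V^{(j)}(\xi)\bigr).
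\]
Then $d(\Delta)=\EE\ell_\Delta(\xi)$. Taylor's formula gives, uniformly in $y$,
\begin{equation}\label{taylor}
\ell_\Delta-d(\Delta)=\sum_{j=1}^{m+1}\Delta^jf_j+O(\Delta^{m+2}).
\end{equation}
The answer to our question is expressed by the constants
\[
\kappa_m=\operatorname{dist}\bigl(f_{m+1},\spn(f_1,\dots,f_m)\bigr),
\qquad c_m=\frac{2\kappa_m^2}{I^2}.
\]
They are positive by Lemma~\ref{basic} in Appendix~\ref{app:basic}. Efron's squared curvature of the location family is $\gamma^2=\Var V''(\xi)/I^2$. Since $f_1$ is odd and $f_2$ is even, $c_1=\gamma^2/2$.

Subsection~\ref{sec:class} defines policies driven by an $m$-dimensional SGD iterate. In Subsection~\ref{sec:lower} we show that they pull an arm with gap $\Delta$ at least
\[
\Bigl(\frac1{d(\Delta)}+(c_m-o(1))\,\Delta^{2m-2}\Bigr)\log T
\]
times, where first $T\to\infty$ and then $\Delta\to0$. In Subsections~\ref{sec:alg} and~\ref{sec:upper} we construct \algname{Max-SGD-UCB}, which attains this bound. Thus one iterate costs $\frac12\gamma^2\log T$ extra pulls at small gaps, and a second iterate makes this cost vanish with the gap. Section~\ref{sec:examples} evaluates the constants.

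Throughout, $L=\log T$ with $T\ge2$, and $\PP_\mu$ refers to an arm with center $\mu$.

\section{UCB via stochastic gradient recursions}

\subsection{SGD index policies}\label{sec:class}

Each arm runs an independent copy of one rule, which may depend on $T$ and on a private random seed. The rule groups the rewards of the arm into batches $Y_1,Y_2,\ldots\in\R^b$ of a fixed size $b$. From the first $n$ rewards it computes an index $U_n\in(-\infty,\infty]$, with $U_n=+\infty$ unless $n$ is a positive multiple of $b$. In every round the policy pulls an arm whose current index is largest.

\begin{definition}\label{def:sgd}
The policy is an \emph{$m$-dimensional SGD policy} with warm-up constant $A\ge0$ if, for $k>k_0=\lfloor AL/b\rfloor$,
\[
x_k=\Pi_{\cX}\bigl(x_{k-1}+h_k(x_{k-1},Y_k)\bigr),\qquad U_{bk}=u_k(x_k).
\]
Here $\Pi_\cX$ is the projection on a closed convex set $\cX\subseteq\R^m$. The point $x_{k_0}\in\cX$ and the maps $h_k,u_k$ may depend measurably on $T$, the seed and the first $k_0$ batches. For every $t>0$ there must be a constant $C_t$ such that, for large $T$ and $k_0<k\le tL/b$:
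\begin{enumerate}
\item[(a)] $|h_k|\le a_k$, for deterministic numbers with $\sum_{k_0<k\le tL/b}a_k^2\to0$ as $T\to\infty$;
\item[(b)] $x\mapsto x+h_k(x,y)$ is $(1+C_t/L)$-Lipschitz for every $y$;
\item[(c)] $u_k$ is $C_t$-Lipschitz or identically $+\infty$.
\end{enumerate}
The policy is \emph{calibrated} if, for each $\mu\in[-D,D]$, both $\min_{n\le T}U_n$ and $\min_{n\le T/K}U_n$ tend to $\mu$ in $\PP_\mu$-probability.
\end{definition}

Calibration says that the index is an upper bound which eventually comes close to $\mu$. Some regularity such as (a)--(c) is necessary, since the digits of one real number can store a whole sample.

The algorithm \algname{Clipped-SGD-UCB} of~\cite{dorn} has the form in Definition~\ref{def:sgd} with $m=1$ and $A=0$, for each of its gradient estimators. Indeed, its update is nonexpansive and its steps have length $O(1/\log T)$. With any $A>0$, the definition covers steps $O(1/k)$ applied to bounded Lipschitz gradients of possibly nonconvex losses. It also covers Polyak--Ruppert averaging on a bounded interval for smooth convex Lipschitz losses, with steps $k^{-a}$, $1/2<a<1$, and $m=2$.

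\subsection{Lower bound}\label{sec:lower}

For $\Delta\in(0,D)$, run the policy on the instance $(\Delta,0,\dots,0)$ and set
\[
N(\Delta)=\limsup_{T\to\infty}\frac{\EE[n_2(T)]}{\log T}.
\]
Any other interior point of $[-D,D]$ could replace $0$.

\begin{theorem}[Price of an SGD index]\label{thm:lower}
Let Assumption~\ref{as} hold. Every calibrated and consistent $m$-dimensional SGD policy has the following properties, whatever its batch size and warm-up constant.
\begin{enumerate}
\item[(i)] $\displaystyle\liminf_{\Delta\downarrow0}\ \Delta^{2-2m}\Bigl(N(\Delta)-\frac1{d(\Delta)}\Bigr)\ge c_m$.
\item[(ii)] $N(\Delta)\ge1/d(\Delta)$ for all $\Delta\in(0,D)$. Among the gaps with $1/d(\Delta)>A$, at most $m$ give equality.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. The restriction in (ii) only removes gaps that can be resolved during the unrestricted warm-up.

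The idea is that a small-step recursion reacts to the reward distribution only through the $m$ coordinates of its mean step. So at every step there is a direction in which the distribution can be tilted without the index noticing. Such tilts make it more likely that the best arm passes for a worse one, and a consistent policy must pay for this with extra pulls.

\subsection{\algname{Max-SGD-UCB}}\label{sec:alg}

Call $\psi\in C^2(\R)$ \emph{admissible} if
\[
\EE\psi(\xi)=0,\qquad \EE\psi'(\xi)=1,\qquad
\max_{0\le j\le2}\bigl\|(\psi-V'/I)^{(j)}\bigr\|_\infty\le\eta_0.
\]
The constant $\eta_0=\eta_0(\rho,D)>0$ is fixed in Appendix~\ref{app:dev}. Given admissible $\psi_1,\dots,\psi_m$, we feed the rewards $X_1,X_2,\dots$ of an arm to $m$ scalar recursions
\begin{equation}\label{sgd}
x_n^j=\Pi_{[-D-2,\,D+2]}\Bigl(x_{n-1}^j+\frac1n\,\psi_j(X_n-x_{n-1}^j)\Bigr),\qquad x_0^j=0.
\end{equation}
Each is projected SGD for a loss $\Psi_j(X-x)$ with $\Psi_j'=\psi_j$.

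All $m$ iterates converge to $\mu$, so taking their maximum costs little. On the other hand, the maximum is too low only when all of them are too low. The next theorem turns this into a better exponent. For $\lambda\in[0,\infty)^m$ put
\[
\Lambda=\sum_j\lambda_j,\qquad
\omega_{\Delta,\lambda}=d(\Delta)-\ell_\Delta-\sum_j\lambda_j\psi_j .
\]

\begin{theorem}[Deviations of the largest iterate]\label{thm:dev}
Let Assumption~\ref{as} hold. There is $C_0=C_0(\rho,D)$ such that, for all admissible $\psi_1,\dots,\psi_m$, $\mu\in[-D,D]$, $\Delta\in[0,1]$ and $n\ge1$,
\[
\PP_\mu\Bigl(\max_jx_n^j\le\mu-\Delta\Bigr)\le en\,e^{-nJ(\Delta)},
\]
where $J$ is the continuous function
\[
J(\Delta)=d(\Delta)-\frac12\min_{\lambda\ge0,\ \Lambda\le1/C_0}
e^{C_0\Lambda+2\|\omega_{\Delta,\lambda}\|_\infty}\,\|\omega_{\Delta,\lambda}\|^2 .
\]
\end{theorem}

We prove this in Appendix~\ref{app:dev}. It leads to the radii
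\begin{equation}\label{radius}
r_n=\min\{u\in[0,1]:\ nJ(u)\ge\log(en^3T)\},\qquad\min\emptyset=+\infty,
\end{equation}
which depend neither on the arm nor on the data.

\begin{algorithm}[ht]
\caption{\algname{Max-SGD-UCB}}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, admissible $\psi_1,\dots,\psi_m$, radii~\eqref{radius}.
\STATE Give each arm the counter $0$, the iterates $x_0^1=\dots=x_0^m=0$ and the index $+\infty$.
\FOR{each of the $T$ rounds}
\STATE Pull an arm with the largest index, and let $n$ be its new counter.
\STATE Update its $m$ iterates by~\eqref{sgd}.
\STATE Set its index to $U_n=\max_jx_n^j+r_n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

This is an $m$-dimensional SGD policy with $b=1$ and any $A>0$. Our main choice of functions is
\begin{equation}\label{choice}
\widetilde\psi_j=-\sum_{i=1}^js^{i-1}f_i,\qquad
\psi_j=\frac{\widetilde\psi_j}{\EE\widetilde\psi_j'(\xi)},
\end{equation}
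where $s>0$ is a constant small enough to make all $\psi_j$ admissible. In particular $\psi_1=V'/I$.

\subsection{Convergence of \algname{Max-SGD-UCB}}\label{sec:upper}

\begin{theorem}[Regret of \algname{Max-SGD-UCB}]\label{thm:upper}
Let Assumption~\ref{as} hold. There are $C,\Delta_0>0$, depending only on $\rho,D,m,s$, with the following properties. For any admissible functions, the policy is calibrated and
\[
R_T\le C\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i},\qquad R_T\le C\sqrt{KT\log T}.
\]
\begin{enumerate}
\item[(i)] With the choice~\eqref{choice}, on every instance, each arm with $0<\Delta_i\le\Delta_0$ satisfies
\[
\limsup_{T\to\infty}\frac{\EE[n_i(T)]}{\log T}\le\frac1{d(\Delta_i)}+c_m\Delta_i^{2m-2}(1+C\Delta_i).
\]
\item[(ii)] Given $\delta_1,\dots,\delta_m\in(0,\Delta_0]$, the functions $\psi_j=(d(\delta_j)-\ell_{\delta_j})/d'(\delta_j)$ are admissible. With them, on every instance, each arm with $\Delta_i\in\{\delta_1,\dots,\delta_m\}$ satisfies
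\[
\limsup_{T\to\infty}\frac{\EE[n_i(T)]}{\log T}\le\frac1{d(\Delta_i)}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:upper} for the proof. Both parts of Theorem~\ref{thm:lower} are therefore sharp.

\begin{corollary}
Over all calibrated and consistent $m$-dimensional SGD policies,
\[
\min\ \liminf_{\Delta\downarrow0}\ \Delta^{2-2m}\Bigl(N(\Delta)-\frac1{d(\Delta)}\Bigr)=c_m .
\]
\end{corollary}

\begin{remark}\upshape
For $m=1$ and $\psi_1=V'/I$, symmetry makes Theorem~\ref{thm:dev} two-sided. The algorithm then follows the \algname{FO-UCB} template of~\cite{dorn}, with bounding function $g(n,2/T)=r_n^2/2$. By~\eqref{Jexp} below, its error exponent is at least
\[
d(\Delta)-\gamma^2I^2\Delta^4/8-O(\Delta^5).
\]
No estimator improves the $\Delta^4$ term of a two-sided bound uniformly in $\mu$. Indeed, an estimator with error below $\Delta$ distinguishes the centers $\pm\Delta$. By Chernoff's theorem~\cite{chernoff} and symmetry, the best exponent of the larger error probability in that test is
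\[
-\log\EE e^{-(\ell_\Delta(\xi)+\ell_{-\Delta}(\xi))/2}=d(\Delta)-\gamma^2I^2\Delta^4/8+O(\Delta^6).
\]
This is the bound of~\cite{sievers}. The gain from $m\ge2$ is possible because an index needs a sharp bound on one tail only.
\end{remark}

\section{Numerical examples}\label{sec:examples}

The values in this section are exact; we report no simulations.

\paragraph{Cauchy noise.} Write $\xi=\tan(\theta/2)$ with $\theta$ uniform on $(-\pi,\pi)$. Then
\[
V'=\sin\theta,\qquad V''=\tfrac12+\cos\theta+\tfrac12\cos2\theta,\qquad
V'''=-\tfrac32\sin\theta-\tfrac32\sin2\theta-\tfrac12\sin3\theta.
\]
Hence $(2\kappa_1)^2=5/8$ and $(6\kappa_2)^2=5/4$.

\paragraph{Logistic noise.} Here $v=V'(\xi)=\tanh(\xi/2)$ is uniform on $(-1,1)$, and $V''=(1-v^2)/2$, $V'''=(v^3-v)/2$. Hence $(2\kappa_1)^2=1/45$ and $(6\kappa_2)^2=1/175$.

\begin{table}[ht]
\centering
\caption{Least number of extra pulls, divided by $\log T$, to leading order as $\Delta\to0$.}
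\medskip
\begin{tabular}{lcccc}
\toprule
Noise & $I$ & $\psi_1(y)$ & One iterate & Two iterates\\
\midrule
Cauchy & $1/2$ & $4y/(1+y^2)$ & $5/4$ & $5\Delta^2/18$\\
Logistic & $1/3$ & $3\tanh(y/2)$ & $1/10$ & $\Delta^2/350$\\
\bottomrule
\end{tabular}
\end{table}

Gaussian noise lies outside Assumption~\ref{as}, because $V'$ is unbounded. It has $\gamma=0$, in agreement with the optimality of the sample mean.

\section{Conclusion and future work}

At small gaps, computing an index by SGD has an exact price, determined by the curvature of the noise and its higher-order analogues. Each additional coordinate lowers the price by a factor of order $\Delta^2$ and buys exact optimality at one more gap.

We have not determined the best trade-off between large gaps, and our algorithm uses the noise density. The lower bound does not cover growing batches, momentum with a fixed coefficient, or updates that look at other arms. These cases remain open.

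\appendix

\section{Properties of the noise}\label{app:basic}

\begin{lemma}\label{basic}
Under Assumption~\ref{as}, $d$ is even, $d'>0$ on $(0,\infty)$, and $d(\Delta)=I\Delta^2/2+O(\Delta^4)$. The functions $f_1,f_2,\dots$ are linearly independent. So are the functions $\ell_\Delta-d(\Delta)$, $\Delta>0$.
\end{lemma}

\begin{proof}
The function $d$ is smooth and even. Integration by parts gives $d''(0)=\EE V''(\xi)=I$. For $z>0$,
\[
d'(z)=\int_0^\infty V'(y)\bigl(\rho(y-z)-\rho(y+z)\bigr)\,dy>0.
\]

Suppose that one of the two families satisfies a nontrivial linear relation. Differentiate it and take Fourier transforms of tempered distributions. We get $P\cdot\widehat{V'}=0$, where $P$ is a nonzero polynomial or a nonzero function of the form $\zeta\mapsto\sum_ja_j(e^{-i\Delta_j\zeta}-1)$. Since $P$ is entire, $\widehat{V'}$ vanishes on a punctured neighborhood of $0$.

Take an even Schwartz function $\chi$ with integral $1$ whose transform has sufficiently small support. Then the transform of $V'*\chi$ is supported in $\{0\}$, so $V'*\chi$ is a polynomial. It is bounded and odd, hence zero. Thus $V*\chi$ is constant. As $V$ is Lipschitz, $V-V*\chi$ is bounded. So $V$ is bounded, which contradicts $\int e^{-V}=1$.
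\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We view the rewards of each arm as an infinite i.i.d.\ sequence, so that its indices $U_n$ are defined whether or not the arm is pulled $n$ times.

\paragraph{Step 1: the index is rarely too low.}
For $0<\varepsilon<\mu\le D$ and $t>0$, we claim that
\begin{equation}\label{valid}
\PP_\mu\Bigl(\min_{n\le tL}U_n<\mu-\varepsilon\Bigr)\le T^{-1+o(1)}.
\end{equation}
Give arm 2 the center $\mu$ and all other arms the center $\mu-\varepsilon/2$. By calibration, the index of arm 1 stays above $\mu-\varepsilon$ with probability tending to one. This event is independent of the event in~\eqref{valid} for arm 2. When both occur, arm 2 is pulled at most $tL$ times, and the total gap incurred is at least $\varepsilon(T-tL)/2$. Consistency now gives~\eqref{valid}.

\paragraph{Step 2: tilts that the recursion does not notice.}
Consider an arm with center $0$. Let $\cG$ be generated by its seed and its first $k_0$ batches. Write $\EE_Y$ for integration over a fresh batch $Y\sim\rho^{\otimes b}$. Define the $\cG$-measurable mean path by
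\[
\bar x_{k_0}=x_{k_0},\qquad
\bar x_k=\Pi_\cX\bigl(\bar x_{k-1}+\EE_Yh_k(\bar x_{k-1},Y)\bigr).
\]
Put $\bar U_{bk}=u_k(\bar x_k)$ for $k>k_0$, and $\bar U_n=U_n$ for all other $n$.

Fix an $(m+1)$-dimensional space $\cE\subset L^2(\rho)$ of bounded functions with mean zero. For a function $f$ on $\R$, let $f^\oplus(y)=\sum_{i=1}^bf(y_i)$. The linear map
\[
\cE\to\R^m,\qquad f\mapsto\EE_Y\bigl[f^\oplus(Y)\,h_k(\bar x_{k-1},Y)\bigr]
\]
has a nonzero kernel. Choose a unit vector $e_k$ in this kernel, measurably with respect to $\cG$. For example, normalize the first nonzero projection on the kernel of a vector from a fixed basis.

Let $v_k$ be any $\cG$-measurable multiples of $e_k^\oplus$ with $\|v_k\|_\infty\le1/4$. Let $\QQ$ agree with $\PP_0$ on $\cG$, and under $\QQ$ let the later batches be conditionally independent with densities $(1+v_k)\rho^{\otimes b}$. We claim that, for every $t$,
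\begin{equation}\label{track}
\max_{n\le tL}|U_n-\bar U_n|\to0\quad\text{in $\QQ$-probability},
\end{equation}
where the difference of two infinite indices is read as zero. The case $v_k=0$ is $\QQ=\PP_0$.

To prove this, put $\Phi_k(x)=x+\EE_Y[(1+v_k(Y))h_k(x,Y)]$. By (b), this map is $(1+C_t/L)$-Lipschitz. By the choice of $e_k$, we have $\bar x_k=\Pi_\cX\Phi_k(\bar x_{k-1})$. Since projections are nonexpansive, (a) gives
\[
\EE_\QQ\bigl[|x_k-\bar x_k|^2\mid\text{past}\bigr]\le(1+C_t/L)^2|x_{k-1}-\bar x_{k-1}|^2+a_k^2 .
\]
Therefore
\[
(1+C_t/L)^{-2(k-k_0)}|x_k-\bar x_k|^2+\sum_{k<j\le tL/b}a_j^2,\qquad k_0\le k\le tL/b,
\]
is a nonnegative supermartingale whose initial value tends to zero. Its prefactor is bounded away from zero. The maximal inequality and (c) yield~\eqref{track}.

Next we record the directions $e_k$ in the quadratic forms
\[
q_t^T(f)=\frac bL\,\EE_0\sum_{k_0<k\le tL/b}\langle f,e_k\rangle^2 .
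\]
Each is given by a matrix on $\cE$, whose entries are Lipschitz in $t$ up to an error $O(1/L)$. A diagonal argument gives a sequence of horizons along which $q^T_t\to q_t$ for all $t$. We have $q_t=0$ for $t\le A$. For $t\ge t'\ge A$, the form $q_t-q_{t'}$ vanishes on constants, and
\begin{equation}\label{forms}
0\le(q_t-q_{t'})(f)\le(t-t')\|f\|^2,\qquad
\operatorname{tr}_{\cE}(q_t-q_{t'})=t-t'.
\end{equation}
These forms are built from an arm with center $0$, so they do not depend on its gap.

\paragraph{Step 3: change of measure.}
We show that, for every $\Delta\in(0,D)$,
\begin{equation}\label{key}
d(\Delta)N(\Delta)\ge1+c(\Delta)\,q_{1/d(\Delta)}(\ell_\Delta),
\end{equation}
where $c(\Delta)>0$ and $c(\Delta)\to1/2$ as $\Delta\to0$.

Fix $\Delta$ and abbreviate $d=d(\Delta)$. Put $w_k=\langle\ell_\Delta,e_k\rangle$ for $k_0<k\le L/(bd)$, and $w_k=0$ for all other $k$. We have $|w_k|\le\|V'\|_\infty\Delta$. Since $\cE$ is finite-dimensional, $\|w_ke_k^\oplus\|_\infty\le C_\cE\Delta$ for a constant $C_\cE$. Set
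\[
\theta=\min\Bigl\{1,\frac1{4C_\cE\Delta}\Bigr\},\qquad
\beta=C_\cE\theta\Delta\le\frac14,\qquad
c=c(\Delta)=\theta-\frac{\theta^2}{2(1-\beta)}.
\]
This $c$ has the stated properties. Take $v_k=-\theta w_ke_k^\oplus$ in the definition of $\QQ$, with $v_k=0$ during the warm-up. For $|v|\le\beta$ we have $(1+v)\log(1+v)\le v+v^2/(2(1-\beta))$. It follows that
\begin{equation}\label{cost}
\EE_Y\bigl[(1+v_k)\bigl(\log(1+v_k)+\ell_\Delta^\oplus\bigr)\bigr]\le b(d-cw_k^2).
\end{equation}

Define
\[
S(n)=nd-cb\sum_{k\le n/b}w_k^2,\qquad W=b\sum_kw_k^2.
\]
Since $W/L$ is bounded by a constant, we can fix $t$ with $tLd\ge L+cW$ always. Fix $\eta\in(0,1)$. Then choose $\varepsilon>0$ such that $\Delta'=\Delta+4\varepsilon\le D$ and $4\varepsilon t\|V'\|_\infty\le\eta/4$. Let $\tau$ be the first $n$ with $\bar U_n\le\Delta+2\varepsilon$, and consider the $\cG$-measurable event
\[
\mathcal B=\{\tau\le tL,\ S(\tau)\le(1-\eta)L\}.
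\]
We claim that $\PP_0(\mathcal B)\to0$.

For $n$ a multiple of $b$, the log-likelihood ratio of $\QQ$ to $\PP_{\Delta'}$ on the seed and the first $n$ rewards is
\[
Z_n=\sum_{k\le n/b}\bigl(\log(1+v_k(Y_k))+\ell_{\Delta'}^\oplus(Y_k)\bigr).
\]
The summands are bounded, and $\ell_{\Delta'}\le\ell_\Delta+4\varepsilon\|V'\|_\infty$. By~\eqref{cost} and the martingale maximal inequality, with $\QQ$-probability tending to one we have $Z_n\le S(n)+\eta L/2$ for all such $n\le tL$. Let
\[
\mathcal C=\bigl\{\exists\,n\le tL:\ U_n<\Delta+3\varepsilon,\ Z_n\le(1-\eta/2)L\bigr\}.
\]
Taking $n=\tau$ and using~\eqref{track}, we get $\QQ(\mathcal C)\ge\QQ(\mathcal B)-o(1)=\PP_0(\mathcal B)-o(1)$. Changing measure at the first $n$ that witnesses $\mathcal C$ gives
\[
\QQ(\mathcal C)\le T^{1-\eta/2}\,\PP_{\Delta'}(\mathcal C).
\]
The right side tends to zero by~\eqref{valid}. This proves the claim.

Suppose that $\mathcal B$ fails and $\tau\le tL$. Then $\tau d\ge S(\tau)>(1-\eta)L$. So the terms of $W$ with $k>\tau/b$ sum to at most $\eta L\|V'\|_\infty^2\Delta^2/d$. Together with the choice of $t$, this shows that outside $\mathcal B$
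\begin{equation}\label{tau}
d\cdot\min(\tau,tL)\ge L+cW-C_1\eta L,
\end{equation}
where $C_1$ does not depend on $\eta$ or $T$.

Now let this arm be arm 2 of the instance $(\Delta,0,\dots,0)$. By~\eqref{track} for $\PP_0$ and by calibration, the following hold with probability tending to one:
\begin{itemize}
\item arm 2 has $U_n>\Delta+\varepsilon$ for all $n<\min(\tau,tL)$;
\item every other arm has $U_n\le\Delta+\varepsilon$ for some $n\le T/K$.
\end{itemize}
If also $n_2(T)<\min(\tau,tL)$, then every other arm is pulled at most $T/K$ times. The total is then less than $T$ for large $T$, which is impossible. So $n_2(T)\ge\min(\tau,tL)$ with probability tending to one. Take expectations in~\eqref{tau}, using the boundedness of $W/L$. Let $T\to\infty$ along the chosen sequence, and then let $\eta\to0$. This proves~\eqref{key}.

\paragraph{Step 4: proof of (ii).}
The bound $N\ge1/d$ follows from~\eqref{key}. Suppose that equality holds at distinct gaps $\delta_1,\dots,\delta_{m+1}$, and that $t=\min_j1/d(\delta_j)>A$. Take $\cE=\spn_j(\ell_{\delta_j}-d(\delta_j))$, which has dimension $m+1$ by Lemma~\ref{basic}. By~\eqref{key} and monotonicity, $q_t(\ell_{\delta_j})=0$ for all $j$. So $q_t$ vanishes on $\cE$. But its trace is $t-A>0$, a contradiction.

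\paragraph{Step 5: proof of (i).}
Take $\cE=\spn(f_1,\dots,f_{m+1})$ and $\cE_0=\spn(f_1,\dots,f_m)$. Write $f_{m+1}=g+\kappa_m\nu$, where $g\in\cE_0$ and $\nu$ is a unit vector orthogonal to $\cE_0$.

Let $a$ be the lower limit in (i); we may assume it is finite. From now on $\Delta\to0$ along a sequence that realizes it. Put $t_\Delta=1/d(\Delta)\sim2/(I\Delta^2)$. By~\eqref{key},
\begin{equation}\label{qupper}
q_{t_\Delta}(\ell_\Delta)\le(aI+o(1))\Delta^{2m}.
\end{equation}

Fix $t$. Eventually $t\le t_\Delta$, so~\eqref{qupper} also bounds $q_t(\ell_\Delta)$. The function $\sqrt{q_t}$ is a continuous seminorm on $L^2(\rho)$. If $j\le m$ is the first index with $q_t(f_j)>0$, then~\eqref{taylor} gives $q_t(\ell_\Delta)\sim\Delta^{2j}q_t(f_j)$. Comparing with~\eqref{qupper}, we obtain for every $t$
\[
q_t(f_1)=\dots=q_t(f_{m-1})=0,\qquad q_t(f_m)\le aI .
\]

Thus $q_t(f_m)$ increases to a finite limit. Given $\varepsilon\in(0,1)$, choose $t_0>A$ such that the seminorms $p_t=\sqrt{q_t-q_{t_0}}$ satisfy $p_t(f_m)\le\varepsilon$ for all $t\ge t_0$. They vanish on $f_1,\dots,f_{m-1}$, so they are bounded on the unit ball of $\cE_0$, uniformly in $t$. The trace identity in~\eqref{forms} then forces
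\[
p_t(\nu)^2=t-O(1).
\]
By~\eqref{taylor}, \eqref{forms} and the triangle inequality,
\[
p_t(\ell_\Delta)\ge\kappa_m\Delta^{m+1}p_t(\nu)-\varepsilon\Delta^m-O(\Delta^{m+1})-O(\Delta^{m+2}\sqrt t).
\]
At $t=t_\Delta$ the right side equals $(\kappa_m\sqrt{2/I}-\varepsilon+o(1))\Delta^m$. Since $p_t^2\le q_t$, inequality~\eqref{qupper} gives $\sqrt{aI}\ge\kappa_m\sqrt{2/I}-\varepsilon$. Letting $\varepsilon\to0$ yields $a\ge2\kappa_m^2/I^2=c_m$. \qed

\section{Proof of Theorem~\ref{thm:dev}}\label{app:dev}

\paragraph{Step 1: a potential.}
Let $\mathcal Z=[-2D-3,2D+3]$. By Lemma~\ref{basic}, there is $\alpha>0$ with $zd'(z)/I\ge2\alpha z^2$ on $\mathcal Z$. Fix
\[
\eta_0=\min\{\alpha,\ 1/(2\sqrt I)\}.
\]
All constants in this appendix depend only on $\rho$ and $D$.

Let $\psi$ be admissible and put $M(z)=\EE\psi(\xi-z)$. Then $M(0)=0$ and $M'(0)=-1$. For $\psi=V'/I$ we have $M=-d'/I$, so in general $|M(z)+d'(z)/I|\le\eta_0|z|$. Hence, on $\mathcal Z$,
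\begin{equation}\label{drift}
|M(z)+z|\le Cz^2,\qquad zM(z)\le-\alpha z^2 .
\end{equation}
Use the first bound to choose $z_0>0$ with $zM(z)\le-\frac34z^2$ for $|z|\le z_0$. Put $a=1/(\alpha z_0^2)$ and $\varphi(z)=e^{az^2}-1$. Then
\[
\varphi(z)+\varphi'(z)M(z)=e^{az^2}\bigl(1-e^{-az^2}+2azM(z)\bigr).
\]
For $|z|\le z_0$ the bracket is at most $-az^2/2$. On the rest of $\mathcal Z$ it is at most $1-2a\alpha z^2\le-a\alpha z^2$.

Define
\[
F(z)=-z+B\varphi(z),\qquad G_\psi(z,y)=F(z)+F'(z)\psi(y-z)+\psi(y),
\]
with a large constant $B\ge1/(2a)$. The function $F$ is convex and nonnegative on $(-\infty,0]$, and its minimizer lies in $[0,1]$. We have
\[
\EE G_\psi(z,\xi)=-z-M(z)+B\bigl(\varphi(z)+\varphi'(z)M(z)\bigr).
\]
Also $G_\psi(0,y)=0$, and $\partial_zG_\psi$ is bounded on $\mathcal Z\times\R$. By~\eqref{drift}, we can therefore fix $B$ so that, on $\mathcal Z$,
\begin{equation}\label{G}
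\EE G_\psi(z,\xi)\le-z^2,\qquad|G_\psi(z,y)|\le C|z| .
\end{equation}

\paragraph{Step 2: change of measure.}
Put $\mu'=\mu-\Delta$, $y_k=X_k-\mu'$ and $z_k^j=x_k^j-\mu'$. In these coordinates, the projection in~\eqref{sgd} is on an interval that contains $[0,1]$ and is contained in $\mathcal Z$. So it does not increase $F$. Taylor's formula gives, with $z=z^j_{k-1}$,
\begin{equation}\label{step}
kF(z_k^j)-(k-1)F(z)\le G_{\psi_j}(z,y_k)-\psi_j(y_k)+C/k .
\end{equation}
Fix $\lambda\ge0$ with $\Lambda\le1/C_0$, where $C_0$ is a sufficiently large constant. Write $\omega=\omega_{\Delta,\lambda}$ and
\[
H_n=n\sum_j\lambda_jF(z_n^j)-\sum_{k\le n}\ell_\Delta(y_k),\qquad H_0=0.
\]
Under $\PP_{\mu'}$ the $y_k$ have density $\rho$, and under $\PP_\mu$ they have density $\rho e^{-\ell_\Delta}$. Since $F\ge0$ on $(-\infty,0]$,
\begin{equation}\label{com}
\PP_\mu\bigl(\max_jz_n^j\le0\bigr)\le\EE_{\mu'}e^{H_n}.
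\end{equation}

\paragraph{Step 3: one increment.}
Work under $\PP_{\mu'}$ and condition on the first $k-1$ rewards. Put
\[
\sigma=\sum_j\lambda_j(z_{k-1}^j)^2,\qquad
w(y)=\sum_j\lambda_j\bigl(G_{\psi_j}(z^j_{k-1},y)-\EE G_{\psi_j}(z^j_{k-1},\xi)\bigr).
\]
By~\eqref{G}, \eqref{step} and the Cauchy--Schwarz inequality,
\[
H_k-H_{k-1}\le-d(\Delta)+\omega(y_k)+w(y_k)-\sigma+C_0\Lambda/k,
\qquad\|w\|_\infty^2\le C_0\Lambda\sigma .
\]
Both $\omega$ and $w$ have mean zero. Suppose $\Lambda>0$ and set $\varepsilon=C_0\Lambda/2\le1/2$. We apply H\"older's inequality, then Hoeffding's lemma for $w$, and for $\omega$ the bound $\log\EE e^{f}\le\frac12e^{\|f\|_\infty}\|f\|^2$, valid for centered $f$. This gives
\begin{align*}
\log\EE e^{\omega+w}
&\le(1-\varepsilon)\log\EE e^{\omega/(1-\varepsilon)}+\varepsilon\log\EE e^{w/\varepsilon}\\
&\le\frac{e^{2\|\omega\|_\infty}\|\omega\|^2}{2(1-\varepsilon)}+\frac{C_0\Lambda\sigma}{2\varepsilon}
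\le\frac12e^{C_0\Lambda+2\|\omega\|_\infty}\|\omega\|^2+\sigma .
\end{align*}
For $\Lambda=0$ the final bound holds because $w=0$. The term $\sigma$ cancels against $-\sigma$ in the increment. Taking the minimizing $\lambda$ in the definition of $J$, we get
\[
\log\EE_{\mu'}\bigl[e^{H_k-H_{k-1}}\mid\text{past}\bigr]\le-J(\Delta)+1/k .
\]
Iterate this bound, and use $\sum_{k\le n}1/k\le\log(en)$ and~\eqref{com}. Finally, $J$ is continuous because it involves the minimum of a jointly continuous function over a fixed compact set. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Step 1: a rough exponent.}
For $\lambda=(Iu,0,\dots,0)$, expansion~\eqref{taylor} gives $\|\omega_{u,\lambda}\|_\infty\le I\eta_0u+O(u^2)$. Since $I\eta_0^2\le1/4$, there is $u_0=u_0(\rho,D)\in(0,1]$ with
\begin{equation}\label{rough}
J(u)\ge Iu^2/4\qquad(0\le u\le u_0).
\end{equation}
If $\psi$ is admissible, so is $y\mapsto-\psi(-y)$. Apply Theorem~\ref{thm:dev} to each reflected recursion separately and add the bounds:
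\begin{equation}\label{uppertail}
\PP_\mu\bigl(\max_jx_n^j\ge\mu+u\bigr)\le m\,en\,e^{-nIu^2/4}\qquad(0\le u\le u_0).
\end{equation}

\paragraph{Step 2: counting pulls.}
By Theorem~\ref{thm:dev} and~\eqref{radius},
\begin{equation}\label{optimism}
\PP_\mu(\exists n:\ U_n\le\mu)\le\sum_{n\ge1}\frac1{n^2T}\le\frac2T .
\end{equation}
At $n=\lfloor T/K\rfloor$ we have $r_n\to0$ by~\eqref{rough}. Together with~\eqref{uppertail} and~\eqref{optimism}, this proves calibration.

Let arm $i$ have gap $\Delta>0$. Take $u\in(0,\Delta)$ with $u\le1$ and $J(u)>0$, and put $v=\min(\Delta-u,u_0)$. Let $n_0\ge1$ be an integer such that $nJ(u)\ge\log(en^3T)$ for $n_0\le n\le T$. For these $n$ we have $r_n\le u$.

Unless the event in~\eqref{optimism} occurs for a fixed best arm, arm $i$ receives its $(n+1)$-st pull only if its index satisfies $U_n>\mu_i+\Delta$. Hence, by~\eqref{uppertail},
\begin{equation}\label{count}
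\EE[n_i(T)]\le2+n_0+\sum_{n_0\le n\le T}m\,en\,e^{-nIv^2/4}.
\end{equation}

First take $u=\min(\Delta/2,u_0)$ and $n_0=\lceil CL/u^2\rceil$ with $C$ large. Since $v\ge u$ and $\Delta\le2D$, we get $\EE[n_i(T)]\le C'L/\Delta^2$. This is the first regret bound, and it implies consistency. Arms with gaps at most $\sqrt{KL/T}$ contribute at most $\sqrt{KTL}$ in total. Applying the first bound to the remaining arms gives the second regret bound.

Next keep $u$ fixed and let $T\to\infty$. We may take $n_0=(1+o(1))L/J(u)$, and the sum in~\eqref{count} stays bounded. Letting $u\uparrow\Delta$ gives
\begin{equation}\label{asym}
\limsup_{T\to\infty}\frac{\EE[n_i(T)]}{L}\le\frac1{J(\Delta)}\qquad(0<\Delta\le u_0).
\end{equation}

\paragraph{Step 3: proof of (i).}
By~\eqref{taylor}, the orthogonal projection of $d(\Delta)-\ell_\Delta$ on $\spn(f_1,\dots,f_m)$ is $-\sum_{j\le m}\beta_jf_j$, with $\beta_j=\Delta^j+O(\Delta^{m+1})$. Put $\pi_j=\beta_js^{1-j}$ for $j\le m$, and $\pi_{m+1}=0$. For small $\Delta$ we have $\pi_1>\dots>\pi_m>0$. Summation by parts gives
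\[
-\sum_{j\le m}\beta_jf_j=\sum_{j\le m}(\pi_j-\pi_{j+1})\widetilde\psi_j .
\]
So the projection equals $\sum_j\lambda_j\psi_j$ with $\lambda\ge0$ and $\Lambda=O(\Delta)$. For this $\lambda$, the function $\omega_{\Delta,\lambda}$ is the residual of the projection. Hence
\[
\|\omega_{\Delta,\lambda}\|=\kappa_m\Delta^{m+1}(1+O(\Delta)),\qquad
\|\omega_{\Delta,\lambda}\|_\infty=O(\Delta^{m+1}).
\]
It follows that
\begin{equation}\label{Jexp}
J(\Delta)\ge d(\Delta)-\tfrac12\kappa_m^2\Delta^{2m+2}(1+C\Delta).
\end{equation}
Since $d(\Delta)=\frac12I\Delta^2(1+O(\Delta^2))$, we obtain
\[
\frac1{J(\Delta)}-\frac1{d(\Delta)}\le\frac{2\kappa_m^2}{I^2}\,\Delta^{2m-2}(1+C'\Delta).
\]
Together with~\eqref{asym}, this proves (i).

\paragraph{Step 4: proof of (ii).}
The function $(d(\delta)-\ell_\delta)/d'(\delta)$ has mean zero, and its derivative has mean one. As $\delta\to0$ it converges to $V'/I$ uniformly, together with its first two derivatives. So, for $\Delta_0$ small enough, every $\psi_j$ is admissible and $d'(\delta_j)\le1/C_0$.

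At $\Delta=\delta_j$, take $\lambda_j=d'(\delta_j)$ and all other coordinates of $\lambda$ equal to zero. Then $\omega_{\Delta,\lambda}=0$, so $J(\delta_j)=d(\delta_j)$. Now~\eqref{asym} proves (ii). \qed

\end{document}
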